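# The Memory Cost of Approximately Optimal Learning in Opportunistic Spectrum Access

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much memory a user needs to learn to use $m$ bursty Gilbert–Elliott channels with unknown transition probabilities. Performance is measured against the optimal dynamic policy that knows these probabilities. Up to an additive logarithmic term, guaranteeing a fraction $c\in(0,1)$ of the optimal throughput takes $\Theta\big(m\log\frac{1}{1-c^2}\big)$ bits. Thus $s\le m$ bits yield a $\Theta(\sqrt{s/m})$ fraction of the optimum, every constant factor requires linear memory, and $\Theta(\log(1/\epsilon))$ bits per channel are necessary and sufficient for a $1-\epsilon$ fraction. The lower bounds are unconditional and allow unlimited computation and learning time. For $c$ bounded away from and below $1/2$, the tradeoff is attained by a polynomial-time algorithm.**

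***Index Terms*—Approximate optimality, finite memory, online learning, opportunistic spectrum access, restless bandits.**

## I. Introduction

In opportunistic spectrum access (OSA), a user chooses at most one of $m$ channels in each time slot. The channels switch between a good and a bad state according to independent Markov chains, whether or not they are used. The user sees only the channel it chooses and is rewarded when that channel is good. It does not know the transition probabilities. It would like its long-run throughput to approach $OPT$, the throughput of the best policy that knows them.

Tekin and Liu [1] asked how close a learner with limited resources can come to $OPT$. Building on the policy of Guha, Munagala and Shi [2], they obtained nearly $OPT/2$ with complexity linear in $m$. They placed their algorithm between cheap learners that compete only with the best single channel and intractable learners that compete with $OPT$. This leaves two questions. Are linear resources needed for a constant factor? How do the required resources grow as the factor tends to one?

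We answer both questions for memory. Under the average reward criterion, a computation of fixed length can be spread over finitely many initial slots at no cost, whereas its output must be stored for as long as it is used. Memory is also the resource that keeps growing in [1], whose algorithm maintains unbounded counters for every channel.

Our main result, Theorem 5, is that the number of bits needed to guarantee $c\cdot OPT$ is
$$\Theta\Big(m\log\frac1{1-c^2}\Big)$$
throughout $0<c<1$. This holds up to an additive $O(\log(m/\delta))$, where $\delta$ is a polynomially small lower bound on the transition probabilities. The cost comes from combining learning with a dynamic benchmark. With known transition probabilities, $\lceil\log(m+1)\rceil$ bits suffice for $OPT/2$. With unknown ones, logarithmic memory suffices to learn a nearly best single channel.

The contributions are (1) a polynomial-time learner that obtains nearly $OPT/(2B)$ with about $m/B^2$ bits, for every integer $B\geq 1$; (2) a learner that obtains $(1-\epsilon)OPT$ with $O(\log(1/\epsilon))$ bits per channel, counting both the learned model and the beliefs; and (3) matching lower bounds for all algorithms.

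Section II reviews related work and Section III formulates the problem. Section IV analyzes a random probing policy, which Section V turns into the first learner. Sections VI and VII present and analyze the second learner. Section VIII proves the lower bounds and the main theorem. Sections IX and X contain a discussion and the conclusion.

## II. Related Work

Restless bandits were introduced by Whittle [3] and are PSPACE-hard in general [4]. For bursty two-state channels with known parameters, Guha et al. [2] obtained a $(2+\epsilon)$-approximation by balancing the multiplier in Whittle's relaxation. Our Lemma 2 is a closed-form weakening of their bound, and the balanced price is their idea. Li and Neely [5] studied randomized round robin policies that exploit channel memory. Palma Foster and Tardos [6] analyzed random probing for a case of the recharging bandits of Kleinberg and Immorlica [7], using the geometric sum that also appears in our Lemma 3. For unknown parameters, logarithmic regret against the best single channel was obtained in [8], [9], and against a variant of the policy of [2] in [1]. Ortner et al. [10] obtained square-root regret against the optimal policy. Wang et al. [11] combined an initial estimation phase with an exact or approximate planner, and Barak et al. [12] recently studied learning the myopic policy. These algorithms keep statistics for every arm and do not address the number of bits required.

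Bandits with finite memory go back to Robbins [13] and to Cover and Hellman [14]. Liau et al. [15] showed that a constant number of words suffices for nearly optimal regret with i.i.d. arms. Sublinear and then polylogarithmic memory was shown to suffice for sublinear regret in adversarial bandits [16], [17]. Tradeoffs for the experts problem were proved by Srinivas et al. [18] and by Peng and Rubinstein [19], who found a square-root memory threshold against adaptive adversaries. Huang et al. [20] studied simultaneous limits on memory and batches, and Xu and Zhong [21] studied the effect of memory on capacity regions. To our knowledge, no memory–throughput tradeoff was known for the present problem. Our proofs adapt the simulation lemma of [22], timestamps that coarsen with age as in [23], and the information bound on selection bias of [24].

## III. Problem Formulation and Preliminaries

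There are $m\ge2$ independent channels, each a stationary Markov chain on $\{0,1\}$. Channel $k$ moves from $0$ to $1$ with probability $\alpha_k$ and from $1$ to $0$ with probability $\beta_k$. Playing it reveals its state and earns a known reward $r_k$ if that state is $1$. The user may also idle. We scale and order the rewards so that $1=r_1\ge\dots\ge r_m>0$, and write
$$\gamma_k=\alpha_k+\beta_k,\quad \mu_k=1-\gamma_k,\quad \pi_k=\alpha_k/\gamma_k,\quad b_k=r_k\pi_k .$$
Let $\mathcal P_\delta$ be the set of parameters with $\alpha_k,\beta_k\ge\delta$ and $\gamma_k\le1$ for all $k$. The last condition is the burstiness assumption of [1], [2], with i.i.d. channels included. A channel last seen in state $\sigma$ exactly $a$ slots ago is now in state $1$ with probability
$$\mu_k^a\sigma+(1-\mu_k^a)\pi_k. \tag{1}$$

The throughput $J$ of a policy is the limit inferior of its expected reward in $N$ slots divided by $N$. Let $OPT$ be the supremum of $J$ over policies that know the parameters, and $OPT(K)$ the supremum over those that use only a set $K$ of channels. On $\mathcal P_\delta$ we have $\delta\le OPT\le1$. Throughout, $\log$ has base two and $O(\cdot)$ hides absolute constants.

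*Definition 1:* An *$s$-bit algorithm* carries one of at most $2^s$ memory states from each slot to the next. Its action is a randomized function of this state. Its next state is a randomized function of the state, the action and the observation. These functions may depend on $m$, the rewards, $\delta$ and the desired accuracy, but not on the transition probabilities. Let $S(m,c,\delta)$ be the least $s$ such that, for every reward vector, some $s$-bit algorithm has $J\ge c\cdot OPT$ throughout $\mathcal P_\delta$.

Our lower bounds hold even if the algorithm also has a free clock and a random tape that it can reread. Our algorithms use neither. If inaccurate estimates ever make one of them exceed its memory budget, it idles forever.

We store an integer $z\ge0$ in a self-delimiting code of length $O(\log(z+2))$. By concavity, $n$ such integers with average at most $Z$ occupy $O(n\log(Z+2))$ bits.

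Fix a policy and a horizon $N$. Let $Y_k$ and $U_k$ count the plays of $k$ that see $1$ and $0$, respectively. A *rise* is a play of $k$ that sees $1$ when the previous play of $k$ saw $0$. Let $F_k$ count the rises. By (1), a play after a gap of $a$ slots is a rise with conditional probability at most
$$\pi_k(1-\mu_k^a)\le\min\{\pi_k,\alpha_ka\}. \tag{2}$$

*Lemma 1:* $\beta_kE[Y_k]\le E[F_k]+2$.

*Proof:* At least $Y_k-1$ plays of $k$ follow an observed $1$. By (1), each sees $0$ with conditional probability at least $\beta_k$. At most $F_k+1$ of them do so. ∎

For a price $\lambda>0$ define
$$h_k(\lambda)=\big((r_k-\lambda)\alpha_k/\beta_k-\lambda\gamma_k\big)^+ .$$

*Lemma 2:* $OPT\le\lambda+\sum_kh_k(\lambda)$.

*Proof:* By (2), $E[F_k]\le\pi_kE[U_k]$ and $E[F_k]\le\alpha_kN$. If $r_k>\lambda$, Lemma 1 gives
$$(r_k-\lambda)E[Y_k]-\lambda E[U_k]\le E[F_k]\Big(\frac{r_k-\lambda}{\beta_k}-\frac\lambda{\pi_k}\Big)+\frac2\delta\le Nh_k(\lambda)+\frac2\delta .$$
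If $r_k\le\lambda$, the left side is nonpositive. Sum over $k$ and use $\sum_k(Y_k+U_k)\le N$. ∎

## IV. A Random Probing Policy

Let $x_k\ge0$ with $\sum_kx_k\le1$. The policy $\Pi(x,\lambda)$ of Figure 1 keeps no beliefs or waiting times.

> Repeat the following episode.
> 1. Draw channel $k$ with probability $x_k$.
> 2. If no channel is drawn, or if $r_k\le\lambda$, idle for one slot.
> 3. Otherwise play $k$ until it is seen in state $0$.

Fig. 1. Policy $\Pi(x,\lambda)$

*Lemma 3:* From any initial channel states, the throughput of $\Pi(x,\lambda)$ is at least $G=\sum_k\min\{\lambda x_k,h_k(\lambda)\}$.

*Proof:* The channel states at the starts of episodes form a finite Markov chain with positive transition probabilities. Let $e_k$ be the limiting expected number of good plays of $k$ per episode. Each episode has exactly one slot without reward, so the ergodic theorem gives $J=\sum_kr_ke_k/(1+\sum_ke_k)$.

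Let $r_k>\lambda$ and $x_k>0$. If $k$ is drawn and was last drawn $d$ episodes earlier, then it was last seen in state $0$, at least $d$ slots ago. A good first play starts a run of expected length $1/\beta_k$. Hence
$$e_k\ge\frac{x_k\pi_k}{\beta_k}\sum_{d\ge1}x_k(1-x_k)^{d-1}(1-\mu_k^d)=\frac{x_k\alpha_k}{\beta_k(\gamma_k+x_k\mu_k)} .$$
When $h_k(\lambda)>0$, it follows that
$$(r_k-\lambda)e_k\ge\frac{x_kh_k(\lambda)+\gamma_k\lambda x_k}{x_k+\gamma_k}\ge\min\{\lambda x_k,h_k(\lambda)\}.$$
In all other cases this minimum is zero and $(r_k-\lambda)e_k\ge0$. Therefore $J\ge(G+\lambda\sum_ke_k)/(1+\sum_ke_k)$, which is at least $G$ because $G\le\lambda$. ∎

Taking $x_k=h_k(\lambda)/\max\{\lambda,\sum_jh_j(\lambda)\}$ gives
$$OPT\ge\min\Big\{\lambda,\sum_kh_k(\lambda)\Big\}. \tag{3}$$

## V. The Windowed Balance Algorithm (WBA)

By Lemma 3, it suffices to store a vector $x$ that overlaps the weights $h_k(\lambda)/\lambda$. To obtain an overlap of $1/B$ we save space twice. First, we consider only a $1/B$ fraction of the channels. Second, these channels need only $1/B$ of the probing budget, so we can afford to treat them in groups of $B$.

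Fix integers $1\le B\le m$ and $1/\eta\ge1$, and let $n=\lceil m/B^2\rceil$. Split the channels into $B$ *windows*, each consisting of $n$ *cells* of at most $B$ channels. WBA is given in Figure 2. It estimates one channel at a time, using Lemma 10 in the Appendix.

> For $\lambda=1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$ while $\lambda\ge\delta/16$, and for each window:
> 1. Visit the channels cell by cell. For channel $k$, obtain a lower estimate of $\alpha_k$ and upper estimates of $\beta_k,\gamma_k$, each within a factor $1+\eta/7$. Substitute them in $h_k(\lambda)$ to get $\tilde h_k$.
> 2. Let $w_k$ be $\tilde h_k/\lambda$ rounded down to a multiple of $\eta/m$. Reduce $w_k$ if necessary so that the window's total does not exceed $1/B$.
> 3. On finishing cell $i$, keep only its total weight, rounded up to a multiple $W_i$ of $\eta/(nB)$.
> 4. If the window's total of the $w_k$ equals $1/B$, run $\Pi(x,\lambda)$ forever, with $x_k=W_i/(1+\eta)$ for $k$ in cell $i$ and $x_k=0$ outside the window. Otherwise erase the window's data.
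>
> If no window is accepted, idle forever.

Fig. 2. Pseudocode for WBA

*Theorem 1:* Let $0<\epsilon\le1/2$ and $1/\eta=\lceil8/\epsilon\rceil$. On $\mathcal P_\delta$, WBA has throughput at least $(1-\epsilon)OPT/(2B)$ and uses
$$O\Big(\frac m{B^2}\log\frac1\epsilon+\log\frac m{\epsilon\delta}\Big)$$
bits. Its learning phase has length and running time polynomial in $m$, $1/\epsilon$ and $1/\delta$. Afterwards it needs $O(n)$ arithmetic operations per slot.

*Proof:* WBA estimates a channel $O(m\eta^{-1}\log(1/\delta))$ times. Set the confidence in Lemma 10 so that all estimates are accurate with probability at least $1-\epsilon/2$, and suppose they are. Since $(1+\eta/7)^3\le1+\eta$,
$$h_k((1+\eta)\lambda)/(1+\eta)\le\tilde h_k\le h_k(\lambda).$$
By Lemma 2, the weights in a complete pass at price $\lambda$, before the reduction in Step 2, sum to at least
$$\frac{OPT}{(1+\eta)\lambda}-1-\eta .$$
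This is at least $1$ when $\lambda\le OPT/(2(1+\eta)^2)$, and then some window has weight at least $1/B$. Thus WBA accepts a window at a price $\lambda\ge OPT/(2(1+\eta)^3)$.

In that window $\sum_iW_i\le(1+\eta)/B$, so $\sum_kx_k\le1$. Also $x_k\ge w_k/(1+\eta)$ and $h_k(\lambda)\ge\lambda w_k$. By Lemma 3, the throughput is at least
$$\frac{\lambda}{(1+\eta)B}\ge\frac{OPT}{2B(1+\eta)^4}. \tag{4}$$
Multiplying by $1-\epsilon/2$ proves the guarantee.

The integers $W_inB/\eta$ have average at most $2/\eta$ and occupy $O(n\log(2/\eta))$ bits. All other data fit in a constant number of counters of $O(\log(m/(\epsilon\delta)))$ bits. A draw from $x$ takes one scan of the cells. ∎

## VI. The Compressed Model Algorithm (CMA)

To approach $OPT$, the user must track the channels and plan for them jointly. Directly rounding the parameters and beliefs does not give a constant number of bits per channel, because the number of relevant time scales grows with $m$. CMA therefore discards channels in two ways. The first makes the planning problem insensitive to rounding. The second ensures that few channels need long descriptions.

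Let $1/\epsilon\ge14$ be an integer, and set $\eta=\epsilon^5$ and $H=m/\eta$. CMA is given in Figure 3.

> 1. Run the learning phase of WBA with both of its parameters $B,\eta$ set to $1$. If it returns the price $\lambda$, set $\Lambda=256\lambda/\epsilon^4$.
> 2. For $k=1,2,\dots,m$:
>    - (a) Obtain estimates $\tilde\pi_k\in[\pi_k/(1+\eta),\pi_k]$ and $\tilde\gamma_k\in[\gamma_k,(1+\eta)\gamma_k]$.
>    - (b) Let $i_k\ge0$ be the least integer for which $\hat\gamma_k=\min\{1,(1+\eta)^{i_k}\eta/H\}$ is at least $\min\{1,\tilde\gamma_k\}$. Put $L_k=\lceil1/(\eta\hat\gamma_k)\rceil$.
>    - (c) Round $r_k\tilde\pi_k$ down to $\hat b_k=j_k\eta\Lambda(\hat\gamma_k+1/m)$, with $j_k$ an integer. The *type* of $k$ is $(i_k,j_k)$.
>    - (d) Keep $k$ and store its type, unless $(L_k+1)/\eta$ channels of this type have already been kept.
>    - (e) Call $k$ *rich* if $\tilde\gamma_k\le\epsilon^4\tilde\pi_k$. End the loop if the sum of $\tilde\pi_j$ over the rich channels $j\le k$ is at least $1/\epsilon$.
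> 3. Repeat blocks of $m+H$ slots. In the first $m$ slots, observe each kept channel once. In the next $H$ slots, follow an optimal policy of the compressed model on the kept channels.

Fig. 3. Pseudocode for CMA

We now define the compressed model. Number the last $H$ slots of a block $1,\dots,H$. At slot $t$, let $t'$ be the last of these slots in which channel $k$ was played, with $t'=0$ if there is none. Let $a=t-t'$.

If $t'\ge1$, the *timestamp* of $k$ is the largest dyadic interval of integers $I=(uw,(u+1)w]$ that contains $t'$ and satisfies
$$w-1\le\eta(t-\max I).$$
Here $w$ is a power of two, and $w=1$ always qualifies. Put $\hat a=t-\min I$. If $t'=0$, the timestamp is a special symbol and $\hat a=a$. In both cases $a\le\hat a\le(1+\eta)a$. An interval that qualifies at time $t$ also qualifies later. The current timestamp therefore determines all later ones until $k$ is played again.

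Set $p_k=\hat b_k/r_k$ and
$$\hat\theta_k=\begin{cases}0,&\text{if }\hat a>L_k,\text{ or if }t'=0\text{ and }L_k\le m,\\ (1-\hat\gamma_k)^{\hat a},&\text{otherwise.}\end{cases}$$
In the *compressed model*, each channel starts with an independent Bernoulli$(p_k)$ outcome known to the user. A play of $k$ repeats its previous outcome with probability $\hat\theta_k$, and otherwise draws a new Bernoulli$(p_k)$ outcome. A play with outcome $1$ earns $r_k$.

Let $\mathrm{val}(A)$ be the optimal expected reward of this $H$-slot problem on a channel set $A$. By dynamic programming, an optimal action is a function of $t$, $\Lambda$, the types, the last outcomes and the timestamps. These are the data CMA stores.

## VII. Performance of CMA

In Lemmas 4–9 we fix an outcome of Steps 1 and 2 in which all estimates are accurate. Write $V=OPT$. Let $K=\{1,\dots,k^*\}$ be the channels examined in Step 2, let $R\subseteq K$ be the rich ones, and let $K'\subseteq K$ be the kept ones.

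By (4), Step 1 returns a price with $V/16\le\lambda\le2V$. Together with the rounding rules, this gives
$$16V/\epsilon^4\le\Lambda\le512V/\epsilon^4,\qquad \gamma_k\le\hat\gamma_k\le(1+3\eta)\gamma_k+\eta/H, \tag{5}$$
$$0\le b_k-\hat b_k\le\eta b_k+\eta\Lambda(4\gamma_k+2/m). \tag{6}$$
Rich channels satisfy $\gamma_k\le\epsilon^4\pi_k$, and the other channels in $K$ satisfy $\pi_k\le4\gamma_k/\epsilon^4$. Moreover $\sum_{k\in R}\pi_k\le3/\epsilon$, and this sum is at least $1/\epsilon$ if $k^*<m$.

We first show that little is lost by ending the loop early.

*Lemma 4:* $OPT(K)\ge(1-14\epsilon)V$.

*Proof:* Assume $k^*<m$ and put $\ell_j=\lfloor\epsilon^2/\gamma_j\rfloor$ for $j\in R$. Consider a routine that is handed an adaptively chosen set of slots. In such a slot, if some $j\in R$ has not been checked by the routine in the preceding $\ell_j$ slots, it checks one such channel by playing it. Otherwise it plays a channel of $R$ that was good at its last check, if there is one.

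In $N$ slots the routine makes at most $m+N\sum_{j\in R}\gamma_j/\epsilon^2\le m+3\epsilon N$ checks. Any other slot $t>\max_j\ell_j$ handed to it earns at least $r_{k^*}$, unless one of two events occurs:

- Some $j\in R$ moves from $1$ to $0$ during $[t-\ell_j,t]$. This has probability at most $\sum_{j\in R}\pi_j\beta_j\ell_j\le3\epsilon$.
- Every $j\in R$ is bad at time $t-\ell_j$. This has probability at most $e^{-1/\epsilon}\le\epsilon$.

These events depend only on the channels. However its slots are chosen, the routine therefore earns less than $r_{k^*}$ in at most $7\epsilon N+o(N)$ of them in expectation. Handing it every slot shows that $r_{k^*}\le2V$.

Now run any policy, simulate the channels outside $K$ internally, and hand the slots it spends on them to the routine. Those channels pay at most $r_{k^*}$, so the throughput falls by at most $7\epsilon r_{k^*}\le14\epsilon V$. ∎

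*Lemma 5:* $\sum_{k\in K}(b_k-\Lambda\gamma_k)^+\le\Lambda$. Consequently, for all $y_k\ge0$,
$$\sum_{k\in K}b_ky_k\le\Lambda\Big(\max_ky_k+\sum_k\gamma_ky_k\Big). \tag{7}$$

*Proof:* By (3), $\sum_kh_k(2V)\le V$. If $r_k\ge4V$, then $\alpha_k/\beta_k\ge\pi_k$ gives $b_k\le2h_k(2V)+4V\gamma_k$. If $r_k<4V$ and $k$ is not rich, then $b_k\le16V\gamma_k/\epsilon^4\le\Lambda\gamma_k$. The remaining channels have total $b_k$ at most $12V/\epsilon$. The sum in question is thus at most $2V+12V/\epsilon\le\Lambda$. For (7), use $b_k\le\Lambda\gamma_k+(b_k-\Lambda\gamma_k)^+$. ∎

Next we compare the compressed model with the true channels on a set $A\subseteq K$. Suppose that before slot $1$ the user knows the state of each $k\in A$ at a fixed time $-l_k$, where $0\le l_k\le m$, and nothing more recent about it. By (1), the true channels can also be described by repeats and new draws. A new draw is Bernoulli$(\pi_k)$. The repeat probability is $\theta_k=\mu_k^a$ if $t'\ge1$, and $\theta_k=\mu_k^{a+l_k}$ if $t'=0$.

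*Lemma 6:*
$$|\theta_k-\hat\theta_k|\le22\eta\,(1-\mu_k^a+a/H)+\mathbf 1\{t'=0\}\min\{1,\gamma_km\}.$$

*Proof:* We omit the index $k$. If $t'=0$ and $L\le m$, then $\hat\gamma\ge1/(\eta m)$. By (5), $\gamma m\ge1$, so the claim is trivial.

Otherwise let $z=(1-\hat\gamma)^a$. By (5) and $\gamma a\mu^{a-1}\le\min\{1,\gamma a\}$,
$$0\le\mu^a-z\le a\mu^{a-1}(\hat\gamma-\gamma)\le3\eta\min\{1,\gamma a\}+\eta a/H .$$
Replacing $a$ by $\hat a$ changes $z$ by at most $z-z^{1+\eta}\le\eta(1-z)\le\eta\min\{1,\hat\gamma a\}$. If $\hat a>L$, then $\hat\gamma a\ge1$, and truncation to zero costs at most $e^{-1/\eta}\le\eta\min\{1,\hat\gamma a\}$.

Since $\min\{1,\hat\gamma a\}\le4\min\{1,\gamma a\}+a/H$, these three errors total at most $11\eta(\min\{1,\gamma a\}+a/H)$. Finally, $\min\{1,\gamma a\}\le2(1-\mu^a)$ and $\mu^a-\mu^{a+l}\le\min\{1,\gamma m\}$. ∎

*Lemma 7:* On the true channels in $A$, every policy has expected reward at most $\mathrm{val}(A)+500\eta\Lambda H$ in slots $1,\dots,H$. The optimal policy of the compressed model has expected reward at least $\mathrm{val}(A)-500\eta\Lambda H$.

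*Proof:* Let $\hat V_t$ be the optimal value function of the compressed model at slot $t$, with $\hat V_{H+1}=0$. We claim that changing the last outcome of channel $k$, obtained at time $t'$, changes $\hat V_t$ by at most $r_k\sum_{u=t}^H\mu_k^{u-t'}$.

Use backward induction. The value of an action other than $k$ changes by at most the bound for $t+1$. Since $\hat\theta_k\le\mu_k^{t-t'}$, the value of playing $k$ changes by at most
$$\mu_k^{t-t'}\Big(r_k+r_k\sum_{u=t+1}^H\mu_k^{u-t}\Big).$$
This proves the claim. Thus changing the outcome of a play of $k$, or its initial outcome, changes the reward plus the continuation value by at most $r_kd_k$, where $d_k=\min\{H,1/\gamma_k\}$.

Run any policy on the true channels. At a play of $k$ with last outcome $\sigma$, let $q$ and $\hat q$ be the true and model probabilities of a $1$. Then
$$|q-\hat q|\le|\theta_k-\hat\theta_k|(\sigma+\pi_k)+(1-\theta_k)(\pi_k-p_k).$$
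The conditional expectation of the reward plus $\hat V_{t+1}$ is within $r_kd_k|q-\hat q|$ of the model value of the chosen action. That value is at most $\hat V_t$, with equality for the model's optimal policy. Telescope over $t$ and couple the initial outcomes. Both assertions then follow with error
$$\mathcal E=\sum_{k\in A}r_kd_k\Big(\pi_k-p_k+E\sum_{\text{plays of }k}|q-\hat q|\Big).$$

Let $n_k$ be the expected number of plays of $k$, and put $\nu_k=2+\min\{n_k,\gamma_kH\}$. The gaps $a$ of channel $k$ sum to at most $H$. Hence $E\sum(1-\mu_k^a+a/H)\le\nu_k$. The expected number of new draws, including the initial outcome, is $1+E\sum(1-\theta_k)\le\nu_k$.

Let $Z_k$ count the new draws equal to $1$, so that $E[Z_k]\le\pi_k\nu_k$. Each is replaced by another draw at most once, which gives $E\sum(1-\mu_k^a)\sigma\le E[Z_k]$. Also $\sum(a/H)\sigma\le Z_k$, because the left side is at most $1$ and vanishes when $Z_k=0$. Lemma 6 now yields
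$$\mathcal E\le\sum_kd_k\big[(b_k-\hat b_k)\nu_k+66\eta b_k\nu_k+2b_k\min\{1,\gamma_km\}\big].$$

The numbers $y_k=d_k\nu_k$ satisfy $y_k\le3H$ and $\sum_k\gamma_ky_k\le2m+H\le3H$. By (7), $\sum_kb_ky_k\le6\Lambda H$. With (6), the first two terms therefore contribute at most $(24+396)\eta\Lambda H$. For the last term, apply (7) with $y_k=d_k\min\{1,\gamma_km\}\le\min\{m,1/\gamma_k\}$. It contributes at most $4\Lambda m=4\eta\Lambda H$. ∎

The next lemma justifies Step 2(d). The compressed model forgets a channel after $L_k$ slots, so a small pool of channels can stand in for many.

*Lemma 8:* $\mathrm{val}(K')\ge(1-\eta)\,\mathrm{val}(K)$.

*Proof:* Within the compressed model, we emulate an optimal policy for $K$ using only $K'$. Consider a type from which some channel was discarded, and write $L$ for its value of $L_k$. Then $L\le m$, so the initial outcomes of this type have no effect. Call a channel *fresh* if it has not been played in the preceding $L$ slots of the $H$-slot problem. A fresh channel of this type has $\hat\theta=0$.

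Split the type, in index order, into groups of $L+1$ channels. The first $1/\eta$ groups were kept. One of them, say $\mathcal G$, contributes at most an $\eta$ fraction of the policy's expected reward from this type. Play the channels before $\mathcal G$ as requested. Simulate requests for channels in $\mathcal G$ internally, giving up their reward.

When the policy requests a fresh channel $k$ that comes after $\mathcal G$, assign it a *host* $j\in\mathcal G$ that has not actually been played in the preceding $L$ slots. Such a host exists because $|\mathcal G|=L+1$. Serve requests for $k$ on $j$ until $k$ becomes fresh again. During this time $j$ cannot be reassigned, and $j$ and $k$ have the same repeat probability $\hat\theta$.

We have $r_j\ge r_k$ and $r_jp_j=r_kp_k$, so $p_j\le p_k$. The case $p_k=0$ is trivial. Otherwise, consider a label that repeats with probability $\hat\theta$ at each play, and is otherwise redrawn as *real*, *fake* or *bad* with probabilities $p_j$, $p_k-p_j$ and $1-p_k$. Given the past, the next label is real with probability
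$$\hat\theta\,\mathbf 1\{\text{last label real}\}+(1-\hat\theta)p_j .$$
This is the law of the host's outcome. We can therefore generate the labels online: declare the label real when the host shows $1$, and otherwise sample it from its conditional law given that it is not real.

Report $1$ to the policy when the label is real or fake. The reports have exactly the law of channel $k$. Given all reports, which determine all requests and hosts, each reported $1$ is real with probability $p_j/p_k$. Its expected actual reward is thus $r_jp_j/p_k=r_k$. Applying this construction to every such type loses only the reward of the groups $\mathcal G$. ∎

*Lemma 9:* The types, last outcomes and timestamps of the kept channels occupy $O(m\log(1/\eta))$ bits.

*Proof:* Membership in $K'$ and the last outcomes take $2m$ bits. By Step 2(c),
$$j_k\le\frac1\eta+\frac{m(b_k-\Lambda\gamma_k)^+}{\eta\Lambda}.$$
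Lemma 5 gives $\sum_kj_k\le2m/\eta$, so the $j_k$ fit in the stated space.

Fix $g\in(0,1]$ and count the kept channels with $\hat\gamma_k\ge g$. Those with $j_k>2/\eta$ have $b_k-\Lambda\gamma_k\ge\Lambda g$, so there are at most $1/g$ of them. Among the others, each value of $\hat\gamma$ has at most $3/\eta$ types, with at most $3/(\eta^2\hat\gamma)$ kept channels each. Summing over the geometric grid gives $O(1/(\eta^4g))$ channels in total. The $l$-th largest kept $\hat\gamma_k$ is therefore $O(1/(\eta^4l))$, and its index $i_k$ takes $O(\log(m/(\eta l)))$ bits.

Now consider a timestamp $(uw,(u+1)w]$ of a channel with age $a$. Its parent interval does not qualify, so $2w-1>\eta(a-2w)$ and $w>\eta a/4$. The timestamp is specified by $u$ and $\lfloor\log H\rfloor-\log w$, both at most $4H/(\eta a)$. Channels with $t'\ge1$ have distinct ages, so the $l$-th youngest takes $O(\log(m/(\eta l)))$ bits. The special symbol takes $O(1)$ bits.

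The lemma follows from $\sum_{l=1}^m\log(m/(\eta l))\le m\log(e/\eta)$. ∎

*Theorem 2:* For every $0<\epsilon\le1/2$ there is an algorithm with $O(m\log(1/\epsilon)+\log(1/\delta))$ bits whose throughput on $\mathcal P_\delta$ is at least $(1-\epsilon)OPT$.

*Proof:* It suffices to show that CMA has throughput $(1-O(\epsilon))V$ and then rescale $\epsilon$. Set the confidence so that all estimates are accurate with probability at least $1-\epsilon$, and fix such an outcome.

Take any policy on $K$ and divide time into intervals of $H$ slots. Reveal all channel states just before each interval; the policy may ignore them. Lemma 7 with $l_k=0$ gives
$$H\cdot OPT(K)\le\mathrm{val}(K)+500\eta\Lambda H .$$

Given the outcome of learning, the channel distribution at the start of a block of CMA converges to the stationary one. By Lemmas 4, 7 and 8, the limiting expected reward per block is at least
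$$\mathrm{val}(K')-500\eta\Lambda H\ge(1-\eta)(1-14\epsilon)VH-1000\eta\Lambda H .$$
A block lasts $(1+\eta)H$ slots, and $\eta\Lambda\le512\epsilon V$ by (5). The throughput is thus $(1-O(\epsilon))V$.

During learning, the stored types form a prefix of the final list. Apart from the data in Lemma 9, CMA needs only a constant number of counters of $O(\log(m/(\epsilon\delta)))$ bits. ∎

## VIII. Lower Bounds and the Memory–Throughput Tradeoff

In this section all rewards equal $1$, and the algorithm has a free clock and a random tape. We draw the parameters from a finite family. By Fatou's lemma, a bound on the reward per slot averaged over the family also bounds $E[J]$. In both constructions, the channels reveal little about their parameters during a short interval. Good decisions in that interval must therefore come from memory.

*Theorem 3:* Let $\delta\le1/m^2$. If an $s$-bit algorithm has $J\ge c\cdot OPT$ on $\mathcal P_\delta$, then $s\ge c^2m/6400-11\log m$.

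*Proof:* Put $s'=s+11\log m$. We may assume $s'\le m$. Let $n=\lceil\sqrt{ms'}\rceil$, so that $2\le n\le m$. Place each channel in a set $D$ independently with probability $n/m$. Channels in $D$ have $(\alpha,\beta)=(1/n^2,1/n)$, and the others have $(\alpha,\beta)=(1/m^2,1/2)$.

For $k\in D$ we have $h_k(1/4)\ge1/(4n)$. By (3), $OPT\ge\frac14\min\{1,|D|/n\}$. Since $E[(n-|D|)^+]\le\sqrt n/2$, it follows that $E[OPT]\ge1/8$.

Condition on the tape, fix an interval of $n$ slots, and let $A$ be the set of channels played in it. Then $A$ is determined by the memory state at the start of the interval and the channel paths within it. Averaged over $D$, a channel is initially good with probability at most $2/m$, and changes state in a given slot with probability at most $4/(nm)$. An indicator with mean at most $p\le1$ has entropy at most $p\log(e/p)$. The paths therefore have total entropy at most
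$$2\log(em/2)+4\log(enm/4)\le11\log m .$$
Hence the mutual information satisfies $I(A;D)\le s'$.

Let $D'$ be an independent copy of $D$. The Donsker–Varadhan inequality gives
$$E|A\cap D|\le I(A;D)+\log E\big[2^{|A\cap D'|}\big]\le s'+n\log(1+n/m)\le s'+\frac{3n^2}{2m}.$$

By (2), the first play of a channel $k\in D$ in the interval is a rise with conditional probability at most $1/n$. The conditional probabilities for its later plays sum to at most $\alpha_kn=1/n$. The expected number of rises on $D$ in the interval is thus at most $(2/n)E|A\cap D|$.

Sum over consecutive intervals and apply Lemma 1. Channels outside $D$ contribute at most $2/m$ per slot, so
$$E[J]\le\frac{2s'}n+\frac{3n}m+\frac2m\le10\sqrt{s'/m}.$$
Since $E[J]\ge c/8$, the theorem follows. ∎

Close to the optimum, the user must also remember how often to probe each channel.

*Theorem 4:* Let $L\ge4$ be an integer, $n=m-1$ and $\delta\le1/(64000m^2L^4)$. If an $s$-bit algorithm has $J\ge c\cdot OPT$ on $\mathcal P_\delta$ with $c>1-1/(2000L^3)$, then $s>\frac n2\log L-n-2$.

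*Proof:* Put $\lambda=1/(8000L^2)$ and $g=1/(nL)$. Channel $m$ is i.i.d. with mean $\lambda$. For each $k\le n$, draw $\tau_k$ independently and uniformly from $\{n(L+1),n(L+2),\dots,2nL\}$, and set
$$z_k=g\tau_k\in(1,2],\qquad\kappa_k=\frac1{1-(1+z_k)e^{-z_k}}\in[1,4].$$
Give channel $k$ the parameters determined by $\mu_k=e^{-g}$ and $\pi_k/(1-\pi_k)=\lambda\kappa_k\gamma_k$. We call these $n$ channels *rare*. They satisfy
$$\pi_k/\beta_k=\lambda\kappa_k,\qquad p:=\sum_{k\le n}\pi_k\le4\lambda/L,\qquad \alpha_k,\beta_k\ge\lambda g^2/8\ge\delta .$$

Define $f_k(a)=\kappa_k(1-e^{-ga})-1$ and $\rho_k=g\kappa_ke^{-z_k}\in[g/5,2g]$. With $x=g(a-\tau_k)$, substitution gives
$$\rho_ka-f_k(a)=\frac{\rho_k}g\,(e^{-x}-1+x)\ge\frac{x^2}{5(2+|x|)}. \tag{8}$$
In particular $f_k(\tau_k)=\rho_k\tau_k$.

We first bound $OPT$ from below. Schedule rare channel $k$ at the slots $t\equiv k\pmod{\tau_k}$. These slots do not collide, because $n$ divides every $\tau_k$. Schedule channel $m$ in the remaining slots. Override the schedule to replay a rare channel whenever it has just been seen good. A given slot is overridden with probability at most $p$.

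Consider a slot $t$ scheduled for $k$. With probability at least $(1-p)\pi_k(1-e^{-z_k})$, channel $k$ is bad at $t-\tau_k$ and good at $t$, and all other rare channels are bad at $t-1$. In that case the slot is not overridden, and it starts a run with expected reward $1/\beta_k$. Since $\sum_k\kappa_k/\tau_k\le1$ and $2p\le1/(1000L^3)$,
$$\frac{OPT}\lambda\ge1-\sum_k\frac1{\tau_k}-p+(1-p)\sum_k\frac{\kappa_k(1-e^{-z_k})}{\tau_k}\ge1+\sum_k\rho_k-\frac1{1000L^3}. \tag{9}$$

Now consider the algorithm. Call a gap $a$ between consecutive plays of $k$ *correct* if $|a-\tau_k|<n/2$. Say that $k$ is *covered* at $t$ if $t\in(t_1,t_2]$ for consecutive plays $t_1,t_2$ of $k$ with a correct gap. An incorrect gap has $|x|\ge1/(2L)$. Since $ga\le2+|x|$, (8) shows that it satisfies
$$f_k(a)\le(\rho_k-\omega)a,\qquad\omega=\frac g{125L^2}\le\rho_k .$$
Every play of a rare channel displaces an expected reward $\lambda$ on channel $m$. By Lemma 1 and (2), the expected reward in $N$ slots is at most
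$$\lambda N+\lambda\sum_kE\sum_{\text{gaps }a\text{ of }k}f_k(a)+o(N)\le\lambda N\Big(1+E\sum_k\rho_k\Big)-\lambda\omega\sum_{t\le N}E[C_t]+o(N), \tag{10}$$
where $C_t$ is the number of rare channels not covered at $t$.

Suppose that $s\le\frac n2\log L-n-2$, and fix $t>3nL$. A correct gap containing $t$ lies in $[t-3nL,t+3nL]$. The probability that some rare channel is ever good in this interval is at most $\sum_k(\pi_k+6nL\alpha_k)\le7p\le1/4$.

Condition on the tape and the path of channel $m$, which are independent of the $\tau_k$. Each memory state at the start of the interval determines the schedule that the algorithm follows if all rare channels are seen bad. For one fixed schedule, channel $k$ is covered at $t$ for at most one of the $L$ values of $\tau_k$. The probability that any of these schedules covers at least $n/2$ channels is therefore at most $2^s2^nL^{-n/2}\le1/4$.

It follows that $C_t\ge n/2$ with probability at least $1/2$. By (10),
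$$\frac{E[J]}\lambda\le1+E\sum_k\rho_k-\frac1{500L^3}.$$
Comparing with (9) and using $\sum_k\rho_k\le1$ gives $c\le1-1/(2000L^3)$, a contradiction. ∎

We can now state the complete tradeoff.

*Theorem 5:* There is an absolute constant $C$ such that, for all $m\ge2$, $0<c<1$ and $0<\delta\le(1-c)/(10^5m^2)$,
$$\frac mC\log\frac1{1-c^2}-C\log m\;\le\;S(m,c,\delta)\;\le\;Cm\log\frac1{1-c^2}+C\log\frac m\delta .$$
The upper bound holds for every $\delta\le1/2$.

*Proof:* Write $\psi=\log(1/(1-c^2))$, so that $\psi\ge c^2$.

For the upper bound with $c\le1/4$, use Theorem 1 with $\epsilon=1/2$ and $B=\min\{m,\lfloor1/(4c)\rfloor\}$. Then $m/B^2\le64mc^2+1$. For $c>1/4$, use Theorem 2 with $\epsilon=\min\{1-c,1/2\}$, for which $\log(1/\epsilon)=O(\psi)$.

For the lower bound with $1-c>2^{-44}$, we have $\psi=O(c^2)$ and Theorem 3 applies. Otherwise take $L=\lfloor(1-c)^{-1/4}\rfloor\ge2048$. Since $1-c\le L^{-4}$, the hypotheses of Theorem 4 hold. It gives $s=\Omega(m\log L)=\Omega(m\psi)$. ∎

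## IX. Discussion

We first compare learning with planning. If the parameters are known, choose $\lambda$ with $\sum_kh_k(\lambda)=\lambda$ and put $x_k=h_k(\lambda)/\lambda$. By Lemmas 2 and 3, $\Pi(x,\lambda)$ earns at least $OPT/2$ with only $m+1$ memory states. By Theorem 3, a learner with the same guarantee needs $2^{\Omega(m)}$ states, however long it is allowed to learn. The linear dependence on $m$ in [1] is thus unavoidable in terms of storage. WBA with $B=1$ attains the approximation factor of [1] with the optimal order of memory.

The lower bounds also constrain regret. Suppose an $s$-bit algorithm earns at least $N\cdot OPT-R_N$ in expectation over $N$ slots, throughout $\mathcal P_\delta$. Restarting it every $N$ slots with the free clock gives $J\ge(1-R_N/(\delta N))OPT$. Now apply Theorem 4 with $L$ a sufficiently small power of $N$. A method that guarantees $R_N\le\mathrm{poly}(m/\delta)N^{1-a}$ for all $\delta$, with $a>0$ fixed, then needs order $m\log N$ bits in the worst case, once $N$ exceeds a suitable power of $m$.

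The results have some limitations. Definition 1 counts the information carried between slots and does not charge for computation within a slot. This does not matter for WBA, but the dynamic program in CMA is exponentially large, and we do not claim that CMA runs in polynomial time. We assume that $\delta$ bounds both transition probabilities, whereas [1] assumes a known bound only on $\beta_k$. This enters the memory bound only through the additive term $\log(1/\delta)$, whose necessity we have not determined. The upper bounds also use burstiness, and no constants have been optimized.

## X. Conclusion

We characterized, up to constant factors and an additive logarithmic term, the memory needed to learn any given fraction of the optimal throughput on bursty Gilbert–Elliott channels. Below one bit per channel, the attainable fraction grows as the square root of the memory. Above a constant number of bits per channel, the remaining loss decays exponentially in the number of bits per channel.

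## Appendix

Both learners estimate a channel from consecutive plays, as in [1].

*Lemma 10:* Let $0<\xi\le1$ and $0<\zeta\le1/2$. By playing channel $k$ for $T=O(\xi^{-2}\delta^{-3}\log(1/\zeta))$ consecutive slots and using $O(\log T)$ bits, the user can compute lower and upper estimates of $\alpha_k,\beta_k,\gamma_k$ and $\pi_k$. Given any past, with probability at least $1-\zeta$, every estimate lies on the stated side of the true value and within a factor $1+\xi$ of it.

*Proof:* All four transition probabilities are at least $\delta$. The number of observed transitions out of either state therefore stochastically dominates a Binomial$(T-2,\delta)$ variable. It is at least $T_0=\lfloor\delta T/4\rfloor$, except with probability $e^{-\Omega(\delta T)}$.

By the strong Markov property, the first $T_0$ transitions out of a given state are i.i.d. By Hoeffding's inequality, their empirical frequency is within $\xi\delta/20$ of its mean, except with probability $2\exp(-T_0\xi^2\delta^2/200)$. For the stated $T$, these failure probabilities sum to at most $\zeta$.

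Outside the failure events, the plug-in estimates of all four quantities are within a factor $1+\xi/3$ of the truth. Divide and multiply them by $1+\xi/3$, and round outward to multiples of $\xi\delta/100$. This gives the required one-sided estimates using a constant number of counters. ∎
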